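# Optimal Parameter in the Hermitian and Skew-Hermitian Splitting Method for Complex Two-by-Two Matrices and Certain Block Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A$ be a complex 2-by-2 matrix with positive definite, nonscalar Hermitian part $H$ and skew-Hermitian part $S$. We show that the square of every optimal parameter of the Hermitian/skew-Hermitian splitting (HSS) iteration is $\det H$, $\det S$, or a root of an explicit polynomial of degree at most 14. This answers a question of Bai, Golub and Li. The degree 14 is attained, and in general there is no formula in radicals. The result extends to positive definite 2-by-2 block matrices with complex scalar diagonal blocks and skew-Hermitian off-diagonal part. For real diagonal blocks, we give a counterexample to the earlier characterization and replace it by equations of degree at most four. For every positive definite matrix of order $n$, we construct a set of at most $4n^4$ numbers that contains all optimal parameters.

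**Keywords:** Non-Hermitian matrix, splitting iteration method, optimal iteration parameter, spectral radius, Galois group.

**AMS(MOS) Subject Classifications:** 65F10, 65F50, 12F10.

## 1 Introduction

Consider the system of linear equations

$$Ax=f,\qquad A=H+S\in\mathbb C^{n\times n},\quad H=\tfrac12(A+A^*),\quad S=\tfrac12(A-A^*). \tag{1.1}$$

Throughout, $A$ is *positive definite*, meaning that $H$ is. The *Hermitian/skew-Hermitian splitting* (**HSS**) iteration of Bai, Golub and Ng [3] converges for every value of its parameter $\alpha>0$, but its speed depends strongly on that value.

Most rules for choosing $\alpha$ optimize a substitute for the convergence factor. An upper bound is minimized in [3], and Zou and Magoulès [15] estimate its minimizer by gradient iterations. Huang [10] minimizes a Frobenius norm. Gu [9] and Greif and He [8] work with upper bounds for modified iterations. Saddle-point problems are studied in [1, 4, 6].

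The closest earlier work is that of Bai, Golub and Li [2], who minimize the spectral radius itself. Their Theorems 3.2 and 4.1 give finite lists of candidates for real 2-by-2 matrices and for block matrices with real scalar diagonal blocks. Their Remark 3.8 leaves the complex case open, and we know of no later solution.

In this paper we solve the complex 2-by-2 problem (Theorem 3.2) and show that the degree of our equation is the least possible (Theorem 3.6). We then treat the block matrices of [2] with complex scalar diagonal blocks (Theorem 4.1), and obtain a finite list of candidates for every positive definite matrix (Theorem 5.1). The real case also needs a new treatment, because both lists in [2] can miss the optimal parameter (Example 3.4).

## 2 The HSS Iteration

Given $x^{(0)}$ and $\alpha>0$, the method computes

$$\begin{cases}(\alpha I+H)x^{(k+\frac12)}=(\alpha I-S)x^{(k)}+f,\\ (\alpha I+S)x^{(k+1)}=(\alpha I-H)x^{(k+\frac12)}+f.\end{cases}$$

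We write $\rho(\alpha)$ for the spectral radius of its iteration matrix

$$\mathcal M(\alpha)=(\alpha I+S)^{-1}(\alpha I-H)(\alpha I+H)^{-1}(\alpha I-S).$$

**Theorem 2.1** ([3]). *For positive definite $A$ and all $\alpha>0$,*

$$\rho(\alpha)\le\sigma(\alpha):=\max_{\lambda\in\lambda(H)}\left|\frac{\alpha-\lambda}{\alpha+\lambda}\right|<1 .$$

The function $\rho$ is continuous and is unchanged by a unitary similarity of $A$. It tends to 1 as $\alpha\to0$ and as $\alpha\to\infty$, since $|\det\mathcal M(\alpha)|$ does. Hence it attains its minimum. Any global minimizer is called an *optimal parameter*. Our lists will contain all local minimizers, so the optimal parameters are found by comparing finitely many values of $\rho$.

We always write $\beta=\alpha^2$ and $\beta^*=(\alpha^*)^2$. A prime denotes $d/d\beta$.

## 3 The Complex Two-By-Two Case

Every positive definite $A\in\mathbb C^{2\times2}$ is unitarily similar to a matrix

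$$\begin{bmatrix}\lambda_1+i\mu_1&q\\-q&\lambda_2+i\mu_2\end{bmatrix},\qquad \lambda_1\ge\lambda_2>0,\quad q\ge0,\quad \mu_1,\mu_2\in\mathbb R. \tag{3.1}$$

If $\lambda_1=\lambda_2$, then $\rho=\sigma$ and the optimal parameter is $\lambda_1$. So assume $\lambda_1>\lambda_2$, and put

$$t=\lambda_1+\lambda_2,\qquad D=\lambda_1-\lambda_2,\qquad p=\det H=\lambda_1\lambda_2,\qquad d=\det S=q^2-\mu_1\mu_2,$$

$$m=\mu_1+\mu_2,\qquad g=m^2+4d,\qquad e=D(\mu_1-\mu_2).$$

Let $P=(\alpha+\lambda_1)(\alpha+\lambda_2)$ and $N=(\alpha-\lambda_1)(\alpha-\lambda_2)$. We use the following polynomials in $\beta$:

$$\begin{aligned}
L&=PN=(\beta+p)^2-t^2\beta=(\beta-p)^2-D^2\beta,\\
R&=|\det(\alpha I+S)|^2=(\beta+d)^2+m^2\beta=(\beta-d)^2+g\beta,\\
X&=(\beta-p)(\beta-d),\qquad W=X+ie\beta,\qquad F=LR,\\
V&=(W^2-F)/\beta=D^2R-g(\beta-p)^2-e^2\beta+2ieX .
\end{aligned}$$

Note that $R>0$ for $\beta>0$. Part (a) of the next theorem extends [2, Theorem 3.1]. Part (b) uses the ellipse argument familiar from SOR theory [14].

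**Theorem 3.1.** *Let $A$ be as in (3.1) with $\lambda_1>\lambda_2$, and let $\alpha>0$.*

(a) *The eigenvalues of $\mathcal M(\alpha)$ have the same moduli as the roots*

$$y_\pm=\frac{W\pm\alpha\sqrt V}{P\sqrt R}\qquad\text{of}\qquad Py^2-\frac{2W}{\sqrt R}\,y+N=0. \tag{3.2}$$

*In particular, $\rho(\alpha)\ge x_0:=\sqrt{|N|/P}$.*

(b) *For $x>x_0$, put $u=Px+N/x$ and $v=Px-N/x$. Then $u,v>0$, and $\rho(\alpha)-x$ has the same sign as*

$$h=\frac{4X^2}{u^2}+\frac{4e^2\beta^2}{v^2}-R. \tag{3.3}$$

(c) *If $X\ne0$ and $|y_+|=|y_-|$, then $e=0$, $L>0$ and $V\le0$.*

**Proof.** Put $\delta_j=(\alpha-\lambda_j)/(\alpha+\lambda_j)$ and $\Delta=\det(\alpha I+S)=\beta+d+im\alpha$. The matrix $\mathcal M(\alpha)$ is similar to $\operatorname{diag}(\delta_1,\delta_2)\,Q$, where $Q=(\alpha I-S)(\alpha I+S)^{-1}$ has determinant $\bar\Delta/\Delta$ and diagonal entries $(\beta-d\mp i\alpha(\mu_1-\mu_2))/\Delta$. Since

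$$\delta_1+\delta_2=2(\beta-p)/P,\qquad \delta_1-\delta_2=-2\alpha D/P,\qquad \delta_1\delta_2=N/P, \tag{3.4}$$

the trace of $\mathcal M(\alpha)$ is $2W/(P\Delta)$ and its determinant is $N\bar\Delta/(P\Delta)$. Multiplying the eigenvalues by $\Delta/|\Delta|$ gives (a).

The functions $u(x),v(x)$ are positive for $x>x_0$. They are strictly increasing there, because $du/dx=v/x$ and $dv/dx=u/x$. If $\rho=0$, then $W=0$ and $h=-R<0$. Otherwise, insert a root $\rho(\cos\theta+i\sin\theta)$ in (3.2) to get

$$2X/\sqrt R=u(\rho)\cos\theta,\qquad 2e\beta/\sqrt R=v(\rho)\sin\theta. \tag{3.5}$$

Then (b) follows from

$$\frac hR=\frac{u(\rho)^2}{u(x)^2}\cos^2\theta+\frac{v(\rho)^2}{v(x)^2}\sin^2\theta-1 .$$

In (c) we have $\rho=x_0>0$, and $u(x_0)\neq0$ by (3.5). Thus $N>0$ and $v(x_0)=0$, which forces $e=0$. Now (3.2) is a real equation whose roots have positive product and equal moduli, so $V\le0$. $\square$

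To describe the stationary points of $|y_\pm|$, define $B=t(\beta-p)R$ and

$$\begin{aligned}T&=2W'F-WF'\\&=g(\beta-p)(\beta+d)L-D^2(\beta+p)(\beta-d)R-ie\big[(\beta^2-p^2)R+(\beta^2-d^2)L\big].\end{aligned} \tag{3.6}$$

For a polynomial, the bar, $\operatorname{Re}$ and $\operatorname{Im}$ act on the coefficients. Set

$$\Psi=\frac{B^2V-T^2}{L},\qquad \Xi=\frac{\operatorname{Im}(\Psi\bar V)}{R},$$

$$\Phi=4t^2(\beta-p)^2\,V\bar V\operatorname{Re}(\Psi\bar V)-L\,\Xi^2. \tag{3.7}$$

Both divisions are exact. Indeed, the identities $W^2=F+\beta V$ and $t^2(\beta-p)^2-\beta L'^2=(t^2-4\beta)L$ give $T^2=\beta VF'^2+FJ$ and $B^2-\beta F'^2=LC$, where

$$J=F'^2-4W'(WF'-W'F),\qquad C=(t^2-4\beta)R^2-2\beta L'RR'-\beta LR'^2 .$$

Hence $\Psi=CV-RJ$ and $\Xi=-\operatorname{Im}(J\bar V)$.

Since $\deg V\le2$, $\deg B=3$ and $\deg T\le4$, the polynomials $\Psi$ and $\Xi$ have degree at most 6. So $\deg\Phi\le14$, and the coefficients of $\Phi$ lie in $\mathbb Z[t^2,p,d,g,e^2]$.

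**Theorem 3.2.** *Let $A\in\mathbb C^{2\times2}$ be positive definite with $\lambda_1>\lambda_2$. Then $\Phi$ is not the zero polynomial. If $\alpha^*$ is a local minimizer of $\rho$, in particular an optimal parameter, then $\beta^*$ is a root of*

$$(\beta-\det H)(\beta-\det S)\,\Phi(\beta)=0 .$$

**Proof.** Where $L\neq0$, we have

$$\frac{d}{d\alpha}\log\sqrt{|N|/P}=\frac{t(\beta-p)}{L}. \tag{3.8}$$

Put $U=\beta V$, so that $T=WU'-2W'U$ and $y_\pm^2=\frac NP\cdot\frac{W\pm\sqrt U}{W\mp\sqrt U}$. Where $LV\ne0$, logarithmic differentiation gives

$$L\,\frac{d}{d\alpha}\log y_\pm=\ell_\pm:=\frac{B\pm w}{R},\qquad w=\frac T{\sqrt V}. \tag{3.9}$$

The product of the four numbers $2B\pm w\pm\bar w$ equals

$$16B^2\operatorname{Re}(B^2-w^2)-4\big(\operatorname{Im}(B^2-w^2)\big)^2 .$$

Since $B^2-w^2=L\Psi/V$, we obtain

$$\prod_{j,l\in\{+,-\}}(\ell_j+\bar\ell_l)=\frac{4L\,\Phi}{R^2V^2\bar V^2}. \tag{3.10}$$

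The polynomial $V$ is nonzero: if $e\ne0$ its imaginary part is nonzero, and if $e=0$ then $V(p)=D^2R(p)>0$. So $y_\pm$ can be chosen analytic and nonzero on a half-line $\alpha>\alpha_0$ on which $LV\ne0$. If $\Phi$ were zero, one factor in (3.10) would vanish identically there, and some product $y_j\bar y_l$ would be constant. But $y_\pm\to1$ as $\alpha\to\infty$ by (3.2), while $|y_\pm|<1$ by Theorem 2.1. Hence $\Phi$ is nonzero.

Now let $\alpha^*$ be a local minimizer with $X(\beta^*)\ne0$. If $V(\beta^*)=0$, then $\Phi(\beta^*)=0$ by (3.7). So assume $V(\beta^*)\ne0$.

Suppose $|y_+|=|y_-|$ at $\alpha^*$. By Theorem 3.1(c), $e=0$, and $L>0>V$ near $\beta^*$. Then $\rho=\sqrt{N/P}$ near $\alpha^*$. By (3.8) its derivative at $\alpha^*$ is nonzero, a contradiction.

We may therefore choose the branch of $\sqrt V$ so that $\rho=|y_+|>|y_-|$ near $\alpha^*$. Then $\rho$ is smooth there, and $\ell_++\bar\ell_+=2L\,\frac{d}{d\alpha}\log\rho$. Divide (3.10) by $L$ and let $\alpha\to\alpha^*$. The other three factors stay bounded, so $\Phi(\beta^*)=0$. This argument also covers the case $L(\beta^*)=0$. $\square$

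When $e=0$, we have $V=D^2(\beta-d)^2-gL$. Using (3.6) and $t^2(\beta-p)^2-D^2(\beta+p)^2=4pL$, we find in this case

$$\Phi=4t^2(\beta-p)^2V^3\Psi, \tag{3.11}$$

$$\begin{aligned}\Psi={}&R^2\big[4pD^2(\beta-d)^2-gt^2(\beta-p)^2\big]+2gD^2(\beta^2-p^2)(\beta^2-d^2)R\\&-g^2(\beta-p)^2(\beta+d)^2L .\end{aligned} \tag{3.12}$$

**Corollary 3.3.** *Under the assumptions of Theorem 3.2, let $A$ be real, so that $d=q^2$. If $\alpha^*$ is a local minimizer of $\rho$, then $\beta^*=p$, or $\beta^*$ is a root of*

$$V=D^2(\beta+d)^2-4d(\beta-p)^2,$$

*or $\beta^*$ is a root of the nonzero polynomial*

$$\Theta=t^2(\beta-d)(\beta^3+3d\beta^2-3pd\beta-pd^2)-4(p+d)(\beta^2-pd)^2. \tag{3.13}$$

**Proof.** Here $e=0$, $g=4d$ and $R=(\beta+d)^2$, and (3.12) becomes

$$\Psi=4(p+d)(\beta+d)^2\Theta .$$

To check this identity, cancel $(\beta+d)^2$ and compare the coefficients of $\beta^4$ and the values at $0,p,\pm d$.

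By Theorem 3.2 and (3.11), it remains to exclude the case $\beta^*=d\ne p$ with $V(d)\neq0$. If $V(d)<0$, this is done by (3.8) as before. If $V(d)=-4dL(d)>0$, then at $\beta=d$ we have $T=2(d-p)LR$ and $-L<t^2d$. Thus

$$w^2=-(d-p)^2R^2L/d<B^2 .$$

By (3.9), $|y_+|$ and $|y_-|$ are strictly monotone in the same direction near $\alpha^*$. So is $\rho$, a contradiction. $\square$

In our notation, [2, Theorem 3.2] asserts that an optimal $\beta^*$ for a real matrix satisfies $V=0$ or $X^2+F=0$. For $n=2$, [2, Theorem 4.1] also admits $\beta^*=p$ and $\beta^*=d$. The following example contradicts both statements.

**Example 3.4.** Let $A=\begin{bmatrix}10&4\\-4&1\end{bmatrix}$. Then $p=10$ and $d=16$, and $V=(\beta+224)(17\beta+64)$ has no positive root. By (3.2),

$$\rho(\sqrt{10})=0.51949\ldots,\qquad \rho(4)=3/\sqrt{35}=0.50709\ldots,\qquad \rho(9/2)=0.50660\ldots$$

So neither $\sqrt p$ nor $\sqrt d$ is optimal. By Corollary 3.3, an optimal $\beta^*$ is a root of

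$$\Theta=17\beta^4+3872\beta^3-117728\beta^2+619520\beta+2293760 .$$

The linear term outweighs the negative term on $(0,5]$, and the cubic term does so on $[31,\infty)$. Hence $5<\beta^*<31$; numerically, $\alpha^*\approx4.306$. On the other hand,

$$X^2+F=2\beta^4-121\beta^3-1880\beta^2-30976\beta+51200$$

is negative on $[5,31]$.

**Remark 3.5.** The proof in [2] infers that the two eigenvalues of $\mathcal M$ have equal moduli from $(\frac12\operatorname{trace}\mathcal M)^2=|\det\mathcal M|$. If the determinant is negative, the ratio of the moduli is in fact $(1+\sqrt2)^2$.

The loss from using the list of [2, Theorem 3.2] can be unbounded. Take a real matrix with $\lambda_1=\lambda$, $\lambda_2=1/\lambda$, $q=1$ and $D\ge2$. Then $V>0$ for $\beta>0$. At a positive root of $X^2+F$ we have $0<-L\le(\beta-1)^2$, so $(\alpha-1/\alpha)^2\ge D^2/2$. The eigenvalues of $\mathcal M$ have opposite signs there, and therefore

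$$1-\rho(\alpha)\le\det(I-\mathcal M(\alpha))=\frac{8}{(\alpha+1/\alpha+t)(\alpha+1/\alpha)}\le\frac{16}{D^2}.$$

In contrast, $1-\rho(1)=2/(\lambda+1)$.

By Corollary 3.3, the real problem is solvable by radicals. The next theorem, proved in Section 6, shows that the complex problem is not. Galois groups have been used for this purpose in geometric optimization by Bajaj [5], and for the rate of Nesterov's method by Pokutta and Stellato [11].

**Theorem 3.6.** *With indeterminate parameters, the Galois group of $\Phi$ over $\mathbb Q(t^2,p,d,g,e^2)$ is the symmetric group $\mathfrak S_{14}$.*

*Moreover, there is a set of integer vectors $(\lambda_1,\lambda_2,\mu_1,\mu_2,q)$, of positive lower density in $\mathbb Z^5$, with the following property. For the matrix (3.1), the square of every optimal parameter has degree exactly 14 over $\mathbb Q$ and is not expressible by radicals.*

## 4 Two-By-Two Block Matrices

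We now consider

$$A=\begin{bmatrix}(\lambda_1+i\mu_1)I_r&E\\-E^*&(\lambda_2+i\mu_2)I_s\end{bmatrix},\qquad\lambda_1>\lambda_2>0,\quad\mu_1,\mu_2\in\mathbb R, \tag{4.1}$$

where $E\in\mathbb C^{r\times s}$ is nonzero and has nonzero singular values $q_1\ge\dots\ge q_k$.

A subscript $j$ on $d,X,V,\Phi,\Theta$ or $\rho$ refers to the matrix (3.1) with $q=q_j$. The numbers $t,D,p,m,e$ do not depend on $j$. Put $\eta=d_1+d_k$, and define the quartic $\Gamma$ by

$$Z=D^2(\eta+2\beta)-4(\beta-p)^2,\qquad \Gamma=\big[4(d_1d_k-\beta^2)+m^2(\eta-2\beta)\big]Z-e^2(\eta^2-4\beta^2).$$

The splitting into blocks of order two, and the reduction to $q_1$ and $q_k$ when $\mu_1=\mu_2=0$, appear in [2]. For complex diagonal blocks we obtain this reduction from the convexity of (3.3) in $d$.

**Theorem 4.1.** *Let $A$ be as in (4.1), and let $\alpha^*$ be a local minimizer of $\rho$. Then $\beta^*$ is a root of the nonzero polynomial*

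$$(\beta-p)(\beta-d_1)(\beta-d_k)\,\Gamma\,\Phi_1\Phi_k .$$

*Thus there are at most 35 candidates, whatever the order of $A$. If $\mu_1=\mu_2=0$, then $\beta^*$ is a root of*

$$(\beta-\lambda_1\lambda_2)(\beta-q_1q_k)\,V_1V_k\,\Theta_1\Theta_k .$$

**Proof.** Assume $\beta^*\ne p$. By the singular value decomposition, $A$ is unitarily similar to the direct sum of the matrices (3.1) with $q=q_1,\dots,q_k$ and the scalar blocks $(\lambda_1+i\mu_1)I_{r-k}$ and $(\lambda_2+i\mu_2)I_{s-k}$. When present, the scalar blocks contribute eigenvalues of moduli $|\delta_1|$ and $|\delta_2|$.

Near $\alpha^*$, the function $\sigma=\max\{|\delta_1|,|\delta_2|\}$ coincides with one of these two moduli and is strictly monotone. The corresponding scalar block must be absent, since otherwise $\rho=\sigma$ near $\alpha^*$. The other modulus is at most $\sqrt{|\delta_1\delta_2|}=x_0\le\rho_1$. Hence $\rho=\max_j\rho_j$ near $\alpha^*$.

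We claim that $\max_j\rho_j=\max\{\rho_1,\rho_k\}$. For fixed $\alpha$ and $x>x_0$, regard (3.3) as a function of $d$:

$$h(d)=(c-1)(d-\beta)^2-4\beta(d-\beta)+\beta\Big(\frac{4e^2\beta}{v^2}-4\beta-m^2\Big),\qquad c=\frac{4(\beta-p)^2}{u^2}. \tag{4.2}$$

Suppose $\max\{\rho_1,\rho_k\}<x<\rho_j$. Then $x_0<x<\sigma$, and (3.4) gives

$$u(x)<u(\sigma)=P|\delta_1+\delta_2|=2|\beta-p| .$$

So $c>1$ and $h$ is convex. By Theorem 3.1(b), $h(d_1)<0$, $h(d_k)<0$ and $h(d_j)>0$. This is impossible because $d_k\le d_j\le d_1$, and the claim follows.

At $\alpha^*$ there are now three cases.

**Case 1.** Suppose $q_1=q_k$ or $\rho_1\ne\rho_k$. Then $\alpha^*$ is a local minimizer of $\rho_1$ or of $\rho_k$. Apply Theorem 3.2, or Corollary 3.3 if $\mu_1=\mu_2=0$.

**Case 2.** Suppose $q_1>q_k$ and $\rho_1=\rho_k=x>x_0$. Then $d_1$ and $d_k$ are distinct zeros of (4.2), so $c\ne1$. The formula for the sum of the zeros gives $(c-1)(\eta-2\beta)=4\beta$. Since $c>0$, both $\eta\pm2\beta$ are nonzero and $c=(\eta+2\beta)/(\eta-2\beta)$. Therefore

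$$v^2=u^2-4L=\frac{4\beta Z}{\eta+2\beta},$$

and in particular $Z\ne0$. The formula for the product of the zeros now reads

$$\frac{4(d_1-\beta)(d_k-\beta)}{\eta-2\beta}+4\beta+m^2=\frac{e^2(\eta+2\beta)}{Z}.$$

This is $\Gamma(\beta^*)=0$. If $\mu_1=\mu_2=0$, it reduces to $\beta^*=q_1q_k$.

**Case 3.** Suppose $q_1>q_k$ and $\rho_1=\rho_k=x_0$. In each of the two blocks, the eigenvalues of the iteration matrix have equal moduli. At least one of $X_1,X_k$ is nonzero, so Theorem 3.1(c) gives $e=0$ and $L>0$. Both equations (3.2) are then real with $N>0$, whence $V_1,V_k\le0$.

If both were negative, then $\rho=\sqrt{N/P}$ near $\alpha^*$, which (3.8) excludes. So $V_j(\beta^*)=0$ for $j=1$ or $j=k$, and then $\Phi_j(\beta^*)=0$ by (3.11). $\square$

## 5 Optimal Parameters for n-By-n Matrices

For a general positive definite $A$, we use Kronecker products to express moduli of eigenvalues polynomially, as is classical in stability theory (see, e.g., [12]). Put $G=A^{-1}(\beta I+HS)$ and

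$$\chi(\beta,\tau)=\det\big(\tau(G\otimes I+I\otimes\bar G)-G\otimes\bar G-\beta I\big).$$

If $\gamma_1,\dots,\gamma_n$ are the eigenvalues of $G$ for a real $\beta$, then

$$\chi(\beta,\tau)=\prod_{j,l}\big(\tau(\gamma_j+\bar\gamma_l)-\gamma_j\bar\gamma_l-\beta\big). \tag{5.1}$$

So $\chi$ has real coefficients. Its total degree is at most $2n^2$. Let $\chi_0=\chi/\gcd(\chi,\partial_\tau\chi)$ be the product of the distinct irreducible factors of $\chi$ in $\mathbb R[\beta,\tau]$ that involve $\tau$. Define

$$\chi_1=\tau\,\partial_\tau\chi_0+2\beta\,\partial_\beta\chi_0,\qquad \Pi(\beta)=\operatorname{Res}_\tau(\chi_0,\chi_1).$$

**Theorem 5.1.** *For every positive definite $A\in\mathbb C^{n\times n}$, the resultant $\Pi$ is a nonzero polynomial of degree at most $4n^4$. Every local minimizer $\alpha^*$ of $\rho$ satisfies $\Pi(\beta^*)=0$.*

**Proof.** Since $(\alpha I\pm H)(\alpha I\pm S)=A(G\pm\alpha I)$, we have $\mathcal M(\alpha)=(G+\alpha I)^{-1}(G-\alpha I)$. Its eigenvalues are $z_j=(\gamma_j-\alpha)/(\gamma_j+\alpha)$, and $|z_j|<1$ gives $\operatorname{Re}\gamma_j>0$. By (5.1), for $\beta>0$ the zeros of $\chi_0(\beta,\cdot)$ are exactly the numbers

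$$\tau_{jl}=\frac{\gamma_j\bar\gamma_l+\beta}{\gamma_j+\bar\gamma_l}=\alpha\,\frac{1+z_j\bar z_l}{1-z_j\bar z_l}. \tag{5.2}$$

Suppose that an irreducible factor $\varphi$ of $\chi_0$ divides $\chi_1$. As $\chi_0$ is squarefree, $\varphi$ divides $\tau\partial_\tau\varphi+2\beta\partial_\beta\varphi$, and the quotient is constant by comparison of degrees. Hence all monomials $\beta^a\tau^b$ of $\varphi$ have the same weight $2a+b$.

Choose $\tau_0\in\mathbb C$ with $\varphi(1,\tau_0)=0$. Then $\varphi(\alpha^2,\tau_0\alpha)=0$ for all $\alpha$. However, $\mathcal M(\alpha)\to I$ as $\alpha\to\infty$, so $|\tau_{jl}|/\alpha\to\infty$ for all $j,l$. This contradiction shows that $\Pi$ is nonzero. Its degree is at most the product of the total degrees of $\chi_0$ and $\chi_1$, hence at most $4n^4$.

By (5.2), the graph of the continuous function

$$\tau(\beta)=\alpha\,\frac{1+\rho(\alpha)^2}{1-\rho(\alpha)^2}$$

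lies on the real curve $\chi_0=0$. We show that $\chi_1$ vanishes at $(\beta^*,\tau^*)$, where $\tau^*=\tau(\beta^*)$.

This is clear if the gradient of $\chi_0$ vanishes there. Otherwise the curve is locally a smooth arc. The graph is a continuous injective image of an open interval, so it contains a neighborhood of $(\beta^*,\tau^*)$ in this arc. Thus $\tau/\sqrt\beta$ has a local minimum along the arc at that point. The arc is therefore tangent to the level curve of $\tau/\sqrt\beta$, whose direction is $(2\beta^*,\tau^*)$. This says that $\chi_1(\beta^*,\tau^*)=0$, and so $\Pi(\beta^*)=0$. $\square$

**Remark 5.2.** Theorem 5.1 needs no genericity assumption. We do not claim that the bound $4n^4$ is sharp, or that forming $\Pi$ is practical for large $n$.

## 6 Proof of Theorem 3.6

Treat $t^2,p,d,g$ and $\varepsilon=e^2$ as indeterminates, with $D^2=t^2-4p$. The bar now denotes the substitution $e\mapsto-e$. Let $K=\mathbb Q(t^2,p,d,g)$, and let $\mathcal G$ be the Galois group of $\Phi$ over $K(\varepsilon)$. Write $V_0$ and $\Psi_0$ for $V$ and $\Psi$ at $e=0$.

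**Step 1. The factors at $\varepsilon=0$.** The quadratic

$$V_0=(t^2-4p)R-g(\beta-p)^2=D^2(\beta-d)^2-gL$$

has degree one in $t^2$, with coprime coefficients in $\mathbb Q(p,d,g)[\beta]$. So it is irreducible over $K$. The two expressions also show that it is coprime to $R$ and $L$.

By (3.12), $\Psi_0$ has degree one in $t^2$ as well. At $(p,d,g)=(1,2,2)$ it equals $6t^2f_1-36f_2^2$, where

$$f_1=\beta^6-4\beta^5+15\beta^4-34\beta^3+52\beta^2-72\beta+48,\qquad f_2=\beta^3-2\beta^2+5\beta-6 .$$

With $f_3=\beta^2+3\beta-6$, which is irreducible over $\mathbb Q$, we have

$$f_1=(f_2+\beta)f_2-2f_3,\qquad f_2=(\beta-5)f_3+26\beta-36 .$$

So $f_1$ and $f_2$ are coprime. This specialization preserves the degrees in $\beta$, so the two coefficients of $\Psi_0$, as a polynomial in $t^2$, are coprime too. Hence $\Psi_0$ is an irreducible sextic over $K$.

If we also put $t^2=2$, then

$$\Psi_0\equiv\beta\,(\beta^5+\beta^4+\beta^3-\beta^2+1)\pmod 5 .$$

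The quintic has no zero in $\mathbb F_5$. It is therefore irreducible or a product of irreducible factors of degrees 2 and 3, and in either case the reduction is separable. By Dedekind's reduction theorem, the degrees of the factors give a cycle type in the Galois group. Thus *the Galois group of $\Psi_0$ over $K$ contains an element that fixes exactly one root.*

**Step 2. A permutation with cycle lengths 2, 3, 3.** By (3.11), $\Phi$ has degree 14 and keeps this degree at $\varepsilon=0$. By Hensel's lemma, $\Phi=\Phi_a\Phi_b\Phi_c$ over $K[[\varepsilon]]$, where the factors reduce to nonzero constant multiples of $(\beta-p)^2$, $V_0^3$ and $\Psi_0$.

From (3.6), $T(p)=-D^2p(p-d)\,[2R(p)-ie(p+d)]$. It follows that

$$\Xi(p)=-4eD^2p(p-d)^2(p+d)\,\big(D^2R(p)-\varepsilon p\big),\qquad \Phi(p)=D^2p\,\Xi(p)^2 .$$

If $\zeta$ is a root of $V_0$, then $V(\zeta)=2ieX(\zeta)-\varepsilon\zeta$. Both $V\bar V$ and $\operatorname{Re}(\Psi\bar V)$ are $O(\varepsilon)$ at $\zeta$, and so

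$$\Phi(\zeta)=-4\varepsilon\,L(\zeta)\,\frac{X(\zeta)^2\Psi_0(\zeta)^2}{R(\zeta)^2}+O(\varepsilon^2).$$

Thus $\Phi(p)$ has order exactly one in $\varepsilon$, and by Step 1 so does $\Phi(\zeta)$.

Let $K^{\rm alg}$ be an algebraic closure of $K$. Over $K^{\rm alg}[[\varepsilon]]$, the factor $\Phi_a$ is an Eisenstein quadratic in $\beta-p$. The factor $\Phi_b$ is a product of two Eisenstein cubics, one in $\beta-\zeta$ for each $\zeta$. The factor $\Phi_c$ splits into distinct linear factors. In particular, $\Phi$ is separable.

Every finite extension of $K^{\rm alg}((\varepsilon))$ is cyclic. Hence the Galois group $\mathcal G_0\subseteq\mathcal G$ of $\Phi$ over $K((\varepsilon))$ contains an element $\pi$ that swaps the roots of $\Phi_a$, acts by two 3-cycles on those of $\Phi_b$, and fixes those of $\Phi_c$. So $\pi^3$ is a transposition.

Moreover, *all orbits of $\mathcal G_0$ have even size.* Indeed, $\Phi_a$ and $\Phi_c$ are irreducible over $K((\varepsilon))$, and each monic factor of $\Phi_b$ reduces to a constant multiple of a power of $V_0$.

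**Step 3. Transitivity.** We first check that $\Phi$ has no root in common with $\beta XLRV\bar V$. For $\beta$, $\beta-d$, $L$ and $R$ this holds already at $\varepsilon=0$, and $\Phi(p)\ne0$ by Step 2. The polynomial $V$ is coprime to $XLR\Psi$, again by specialization to $e=0$. At a root of $V$ we have $\bar V=-4ieX$, so $\Xi=-2eX\Psi/R\ne0$ and $\Phi=-L\Xi^2\ne0$. The same argument applies to $\bar V$.

Now realize $t,p,d,g,e$ as algebraically independent complex numbers. Let $\beta_0=\alpha_0^2$ be any root of $\Phi$. Near $\alpha_0$, let $y_\pm$ be given by (3.2), and let $\bar y_\pm$ be the roots of the same equation with $\bar W$ in place of $W$, using the same branch of $\sqrt R$.

The algebraic identities (3.9) and (3.10) remain valid. They show that some product $y_j\bar y_l$ has zero derivative at $\alpha_0$. Write $y_j=x\omega$ and $\bar y_l=x/\omega$, where $x$ and $\omega$ are analytic and nonzero near $\alpha_0$. Then $dx/d\alpha=0$ at $\alpha_0$.

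Put $u=Px+N/x$ and $v=Px-N/x$. Adding and subtracting the two equations gives

$$u\,(\omega+\omega^{-1})=4X/\sqrt R,\qquad v\,(\omega-\omega^{-1})=4ie\beta/\sqrt R .$$

So $uv\ne0$ near $\alpha_0$. Eliminating $\omega$ shows that the expression (3.3) vanishes identically there, that is,

$$g=a(\alpha,x)+\varepsilon\,b(\alpha,x),\qquad a=\frac{4X^2/u^2-(\beta-d)^2}{\beta},\qquad b=\frac{4\beta}{v^2}. \tag{6.1}$$

Here $a$ and $b$ are rational functions of two variables over $K_0=\mathbb Q(t,p,d)$. Put $\xi_0=x(\alpha_0)$. Differentiating (6.1) gives $\partial_\alpha a+\varepsilon\,\partial_\alpha b=0$ at $(\alpha_0,\xi_0)$.

We claim that $\partial_\alpha b\ne0$ at this point. Since $\partial_\alpha(v/\alpha)=(x-1/x)(1-p/\beta)$, it could vanish only if $\xi_0^2=1$. But then $a(\alpha,\xi_0)=-4p(\beta-d)^2/(\beta+p)^2$, whose derivative at $\alpha_0$ is nonzero. This contradicts $\partial_\alpha a+\varepsilon\,\partial_\alpha b=0$. Therefore

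$$\varepsilon=-\frac{\partial_\alpha a}{\partial_\alpha b},\qquad g=a-b\,\frac{\partial_\alpha a}{\partial_\alpha b}\qquad\text{at }(\alpha_0,\xi_0). \tag{6.2}$$

Since $g$ and $\varepsilon$ are algebraically independent over $K_0$, so are $\alpha_0$ and $\xi_0$. If $(\alpha_1,\xi_1)$ arises in the same way from another root $\beta_1$, there is a $K_0$-isomorphism $K_0(\alpha_0,\xi_0)\to K_0(\alpha_1,\xi_1)$ that sends one pair to the other. By (6.2) it fixes $g$ and $\varepsilon$, and it maps $\beta_0$ to $\beta_1$. Hence $\mathcal G$ is transitive.

**Step 4. The group.** We use the standard block argument. Call two roots equivalent if they are equal or if their transposition belongs to $\mathcal G$. This is a $\mathcal G$-invariant equivalence relation. By Steps 2 and 3, its classes have a common size $\nu\in\{2,7,14\}$.

The class that contains the two roots of $\Phi_a$ is invariant under $\mathcal G_0$. It is thus a union of orbits of even size, so $\nu\ne7$.

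Suppose $\nu=2$. An element of $\mathcal G$ that fixes a root then also fixes its partner. The fixed points of $\pi$, which are the six roots of $\Phi_c$, therefore form three pairs. Every element of $\mathcal G_0$ fixes an even number of them. But $\Phi_c$ has the separable reduction $\Psi_0$, so $\mathcal G_0$ acts on these roots as the Galois group of $\Psi_0$ over $K$. This contradicts Step 1.

Hence $\nu=14$ and $\mathcal G=\mathfrak S_{14}$.

**Step 5. Specialization.** The field $\mathbb Q(\lambda_1,\lambda_2,\mu_1,\mu_2,q)$ is obtained from $K(\varepsilon)$ by successively adjoining the square roots $t,D,m,e,q$. The alternating group $\mathfrak A_{14}$ has no subgroup of index two, so it is contained in the Galois group of $\Phi$ over this field.

We use Cohen's form of Hilbert's irreducibility theorem [7]. For a separable polynomial whose coefficients are integer polynomials in five parameters, specialization preserves the degree and the Galois group at all but $O(Y^{9/2}\log Y)$ integer points of $[-Y,Y]^5$.

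Let $\mathcal C\subset\mathbb R^5$ consist of the vectors with $\lambda_1>\lambda_2>0$, $q>0$ and $d>0$ for which

$$\rho(\alpha)<\min\{\rho(\sqrt p),\rho(\sqrt d)\}\quad\text{for some }\alpha>0 .$$

This set is open and invariant under positive scaling, and it is nonempty by Example 3.4. So its integer points have positive lower density. At all of them outside a set of density zero, $\Phi$ has degree 14 and its Galois group over $\mathbb Q$ contains $\mathfrak A_{14}$. For these matrices $\Phi$ is irreducible and not solvable by radicals, and by Theorem 3.2 the square of every optimal parameter is a root of $\Phi$. $\square$
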